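# Quiet planting of circuits and the average-case hardness of counting in random $K$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the exact number of solutions of a random $K$-SAT formula, for any fixed $K\ge3$. Assume that #P does not have polynomial-size circuits. We prove that, for Lebesgue-almost every density between the percolation threshold $1/(K(K-1))$ and the satisfiability threshold, no polynomial-size circuits compute this number with probability bounded away from zero. The proof is a non-uniform worst-case to average-case reduction. We quietly plant a network of wires in the formula, and then reweight the solutions so that the network evaluates an arbitrary circuit. We need no assumption on the structure of the solutions. In particular, the argument applies in the clustered, frozen and condensed phases.

## 1. Motivation

Random formulas are the standard source of hard instances of satisfiability. One would like to explain their hardness by a worst-case assumption, so that the explanation covers every efficient algorithm. In this paper we do so for the problem of counting solutions.

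A random $K$-SAT formula $\Phi$ has $N$ Boolean variables and $M$ independent clauses. Each clause has $K$ distinct uniformly chosen variables and uniform signs. We write $Z(\Phi)$ for the number of solutions and call $\alpha=M/N$ the density.

Two densities delimit the problem. Below the percolation threshold
$$\alpha_g=\frac1{K(K-1)},$$
all connected components have size $O(\log N)$ with high probability (w.h.p.) [22], and enumeration computes $Z$ in polynomial time. Let $\alpha_s$ be the supremum of the densities at which $\Phi$ is satisfiable w.h.p. Above $\alpha_s$ one has $Z=0$ w.h.p. [7, 11]. Between these two densities lie the clustering, freezing and condensation transitions described by the cavity method [20].

Three lines of work bear on the difficulty of this region.

- Krzakala, Mézard and Zdeborová [19] used a reweighting of solutions to plant a solution *quietly*, so that the formula still looks random (see also [1]). They argued heuristically that reweighted planting gives very hard benchmarks. Rigorous lower bounds for random $K$-SAT concern restricted methods, such as resolution [8] or low-degree polynomials [5].
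- Approximate counting is often easy. For large $K$, solutions can be sampled up to the reconstruction threshold [14], and $Z$ has a fully polynomial approximation scheme on typical formulas up to condensation [16].
- Worst-case to average-case reductions for exact counting are known for the permanent [21, 6], the Sherrington–Kirkpatrick partition function [15] and cliques in random hypergraphs [4]. These reductions can randomize the worst-case input through large weights or many available edges. A formula of constant density has no weights and is locally a tree.

We know of no earlier such reduction for random $K$-SAT with $K\ge3$ at constant density. We prove the following.

**Theorem 1.** *Let $K\ge3$, $\alpha_g<\alpha_1<\alpha_2<\alpha_s$ and $\delta>0$. Let $M$ be a uniform integer in $[\alpha_1N,\alpha_2N]$. Suppose that polynomial-size circuits compute $Z(\Phi)$ with probability at least $\delta$ for all large $N$. Then every function in #P has polynomial-size circuits.*

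**Corollary 2.** *Let $K\ge3$, and assume that #P does not have polynomial-size circuits. For Lebesgue-almost every $\alpha\in(\alpha_g,\alpha_s)$, no polynomial-size circuits compute $Z(\Phi)$ at $M=\lfloor\alpha N\rfloor$ with probability bounded away from zero as $N\to\infty$.*

Randomized polynomial-time algorithms are included. The assumption holds unless the polynomial hierarchy collapses. The results concern exact counting, and they do not identify the null set of exceptional densities.

We keep the two tools of [19], reweighting and quiet planting, but we plant a network in place of a solution. The proof has four steps.

- Trees of logarithmic size can simulate a matrix of weights between two variables (Section 2). This refines Valiant's interpolation method [26].
- Above $\alpha_g$, a network of such trees can be planted quietly if they are separated by ordinary paths of clauses. Self-correction, as in [21, 6, 25], then gives the partition function for arbitrary weights (Section 3).
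- The paths are attached to the rest of the formula, which can correlate them or freeze them. We select a state, obtained by fixing some random variables, in which most paths transmit information almost independently (Section 4). This is the main step.
- The remaining errors are removed by running the computation as a secure multiparty protocol (Section 5).

Nearly independent terminals also drive Sly's worst-case reduction [23]. Our two-replica reweighting is related to pinning lemmas [9] and to the sifting argument of [18]. Comparing one short constraint with many random clauses goes back to Friedgut [13]. The protocol is that of [3], used in the spirit of fault-tolerant quantum computation [2].

## 2. Reweighting by trees

A tree formula with two distinguished variables, its *terminals*, defines a $2\times2$ matrix: the number of solutions as a function of the terminal values. Gluing two trees at a terminal multiplies their matrices. We ignore nonzero scalar factors, all of which are computable. A *slot of weight* $t$ is a marked variable whose value $1$ receives the extra weight $t$.

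**Lemma 3.** *There is $d=d(K)$ such that the following holds for every integer $H\ge2$.*

1. *For $H$ distinct rationals $t$, a slot of weight $t$ can be simulated by attaching a tree with $O(\log H)$ clauses.*
2. *There are rationals $t_1^*,\dots,t_d^*$ with the following property. Every matrix with entries in $\{1,\dots,H\}$ is proportional to the matrix of a tree with $O(\log H)$ clauses and $d$ slots of weights $t_1^*,\dots,t_d^*$.*

*All the trees have bounded degrees and can be constructed in time polynomial in $H$.*

*Proof.* Put $c=2^{2-K}$ and $b=2^K-2$. Let
$$\mathsf T=\begin{pmatrix}1-c&1\\1&1\end{pmatrix},\qquad \mathsf S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathsf U(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix}.$$
A clause with two terminals gives $\mathsf T,\mathsf{ST},\mathsf{TS}$ or $\mathsf{STS}$, according to its signs. A clause attached at one variable gives $\mathsf F=\mathrm{diag}(2,2-c)$ or $\mathsf{SFS}$.

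We can therefore realize $\mathsf{SFT}$ and $\mathsf{FTS}$. In the coordinates $(y_0+y_1,y_1-y_0)$ of a vector $y$, they are proportional to $\left(\begin{smallmatrix}b&\pm1\\0&1\end{smallmatrix}\right)$. A word of length $k$ in these two matrices equals
$$\begin{pmatrix}b^k&\sum_{i<k}\pm b^i\\0&1\end{pmatrix}.\tag{1}$$
Applying the words to $y=(2-c,2)$ gives $2^k$ positive vectors, no two proportional. This proves part 1.

With a bounded number of slots we can realize any given invertible rational matrix. Indeed, slots give the invertible diagonal matrices. With $\mathsf E=\mathrm{diag}(1,-1)$ we have
$$\mathsf T^{-1}\propto\mathsf E(\mathsf{STS})\mathsf E,\qquad \mathsf S=(\mathsf{ST})\mathsf T^{-1},\qquad \mathsf{TETS}\propto\mathsf U(2-c).$$
Conjugating the last matrix gives all elementary row operations, and Gaussian elimination finishes the claim. We use it only for *fixed* matrices, which depend on $K$ and $H$ alone.

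Multiplying (1) on the right by the inverse of the all-minus word gives $\mathsf U(2z)$, where $z$ is any number with $k$ digits $0$ or $1$ in base $b$. For an integer $|x|\le H^2$, the number $x+H^2$ is a sum of $b-1$ such numbers, with $k=O(\log H)$. So $b-1$ words and some fixed matrices give $\mathsf U(x)$. Further fixed matrices and a free terminal give the vectors $(x,1)$ and $(1,x)$. Attaching two such vectors to a variable gives any diagonal matrix with integer entries of size at most $H^2$.

Finally, for a matrix $X$ with positive entries,
$$X\propto\mathrm{diag}(X_{00},X_{10})\;\mathsf U(1)^{\top}\;\mathrm{diag}(X_{01}X_{10},\det X)\;\mathsf U(1)\;\mathrm{diag}(X_{00},X_{01}).$$
This proves part 2. ∎

## 3. Quiet planting of a network

### 3.1 The planted ensemble

In the *Poisson ensemble* at density $\alpha$, every possible clause appears an independent Poisson number of times, with mean $p=\alpha N/(2^K\binom NK)$. Fix a closed interval $I\subset(\alpha_g,\alpha_s)$ whose interior contains $[\alpha_1,\alpha_2]$, and draw $\alpha$ uniformly from $I$. Every $M\in[\alpha_1N,\alpha_2N]$ then has probability $(1-o(1))/(|I|N)$. So the circuits of Theorem 1, given the clauses in random order, succeed with some constant probability $\delta_0>0$.

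Put $D=K(K-1)\min I>1$. We choose a large constant $C_1$ and a small constant $a>0$ in Lemma 4, and afterwards a much smaller constant $\varepsilon>0$. Set
$$r=\lceil C_1\varepsilon\ln N\rceil,\qquad B=\Big\lceil\frac{2\ln N}{r\ln D}\Big\rceil,\qquad P=\lceil N^a\rceil .$$
A *link* is a tree from Lemma 3(2) whose slots are filled with trees from Lemma 3(1). The planted formula $\Gamma$ is built as follows.

1. Take a 5-regular graph on $2\lfloor N^{\varepsilon^2/2}\rfloor$ vertices with girth $\Omega(\log N)$ [12]. Its vertices are variables, called *junctions*.
2. Replace each edge by a *wire*, made of $B+1$ links alternating with $B$ paths. A *path* is a chain of $r$ two-terminal clauses with uniformly random signs. The wires contain $L\le N^{\varepsilon^2}$ links in all.
3. Add $P$ separate *pin links*. One terminal of each is called a *pin site*.
4. Add isolated variables, so that $\Gamma$ has $N'=\lfloor N^{1/4}\rfloor$ variables.

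Each wire link has its own matrix, with entries between $1$ and $\lceil N^{4\varepsilon}\rceil$. For each $i\le d$, the $i$-th slots of all wire links have a common weight, chosen among $L^2$ values. Pin links are treated in the same way, with entries up to $P^4$ and $P^2$ slot values.

The variables of the paths and the pin sites are *open*. The other variables of $\Gamma$ are *closed*. To obtain the planted ensemble, embed $\Gamma$ by a uniformly random injection into the $N$ variables. Then add Poisson clauses, with mean $p$ each, on all variables that are not closed.

The *background* consists of $\alpha$, the injection, the signs of the paths and the Poisson clauses. Its law does not depend on the choice of the links.

### 3.2 The planting is quiet

**Lemma 4.** *If $C_1$ is large, $a$ is small and $\varepsilon\le a$, then the total variation distance between the planted and Poisson ensembles tends to zero. The convergence is uniform in $\alpha\in I$ and in the links.*

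*Proof.* We show that the likelihood ratio $\Lambda$ has second moment $1+o(1)$. Here $C$ denotes constants depending only on $K$ and $I$.

Given the embedding and the signs, the likelihood ratio is a product over possible clauses. Let $n_c$ be the multiplicity of a clause $c$. If $c$ avoids the closed variables, its factor is $n_c/p$ when it is planted, and $1$ otherwise. If $c$ meets them, these factors are $e^p\mathbf 1\{n_c=1\}/p$ and $e^p\mathbf 1\{n_c=0\}$.

Consider two independent copies of $\Gamma$. The product of the two factors of $c$ has mean at most $e^p/p$ if $c$ is planted in both. Otherwise the mean is at most $e^p$ if $c$ meets closed variables of both copies, and at most $1$ if it does not.

The overlap of the copies is a partial bijection between their variables. An overlap on $v$ variables has probability at most $(1+o(1))N^{-v}$. It defines a hypergraph $J$, whose edges are the clauses with the same variable set in both copies. Call a path clause *inner* if it is neither first nor last in its path. Call an edge of $J$ *plain* if it is inner in both copies.

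After averaging over signs, and up to an overall factor $1+o(1)$, the contributions are at most:

- $N^{K-1}/(K!\,\alpha)$ for each plain edge;
- $CN^{K-1}$ for each other edge;
- $e^{K\alpha}$ for each variable that is closed in both copies;
- $N^{-1}$ for each variable of $J$.

These weights factorize over components. Hence $\mathbb E\Lambda^2\le(1+o(1))e^{\Sigma}$, where $\Sigma$ is the total weight of connected overlaps.

Let $J$ be connected, with $e$ edges. Deleting the inner clauses cuts $\Gamma$ into pieces with at most $C\varepsilon\ln N$ clauses, and pin links with at most $Ca\ln N$ clauses. Passing from one piece to another takes $r-2$ inner clauses. So the number of non-plain edges of $J$ is at most
$$k(e)=C(a\ln N+e/C_1).$$
At most $Ck(e)$ variables of $J$ are closed. Every cycle of $\Gamma$ traverses whole wires, so the cycle rank $(K-1)e-v+1$ of $J$ is at most $e/(Br)$. Therefore
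$$N^{(K-1)e-v}\le D^{e/2}/N .$$

To count the overlaps, choose a root variable and its image, in at most $N'^2$ ways, and explore $J$. Each step examines a new clause at a variable already reached. It records whether the clause belongs to $J$ and, if so, the images of its variables. A step has at most $C$ outcomes.

Call a step *regular* if its clause is plain, avoids the root, and has both neighbouring path clauses in $J$. In that case the image clause and the images of its two terminals are determined, so there are $(K-2)!$ outcomes. Since $J$ is connected and has bounded degrees, its plain edges form at most $Ck(e)$ runs. Thus there are at most $Ck(e)$ irregular steps. Their positions can be chosen in at most
$$(1+\theta)^{e+Ck(e)}\theta^{-Ck(e)}$$
ways, where $\theta=\min(1,D^{1/8}-1)$.

Since $(K-2)!/(K!\,\alpha)\le1/D$, we obtain
$$\Sigma\le\frac{N'^2}{N}\sum_{e\ge0}C^{k(e)}D^{e/8}D^{-e}D^{e/2}.$$
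Choose $C_1$ and $a$ so that $C^{k(e)}\le N^{1/4}D^{e/8}$. Then $\Sigma=O(N^{-1/4})$. ∎

### 3.3 From random links to arbitrary links

Fix a background. Given $2\times2$ matrices $X=(X_e)$, let $Z(X)$ be the partition function in which each link $e$ is replaced by the factor $X_e$ between its terminals. We omit the internal variables of the links and the padding variables. The function $Z(X)$ is linear in each $X_e$.

**Proposition 5.** *Under the hypothesis of Theorem 1, the background has the following property with probability at least $\delta_0/3$. For any $0/1$ matrices on the pin links, a polynomial-size circuit computes $Z(X)$ for all integer wire matrices with entries in $[-N,N]$.*

*Proof.* We use Sudan's algorithm [24], with factorization over $\mathbb Q$ [17], in the following form. Fix $c,\gamma>0$ and let $\Delta$ be large. Suppose that each of at least $\Delta^2$ rational points carries a list of at most $c$ values. At most $2c/\gamma$ polynomials of degree at most $\Delta$ take a listed value at a fraction $\gamma$ of the points, and they can be found in polynomial time.

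This can be applied successively to a bounded number of variables. Indeed, suppose the lists contain the right value on a fraction $\gamma$ of a product set. Then a fraction $\gamma/2$ of the lines in the last direction have right lists at a fraction $\gamma/2$ of their points.

Choose all link matrices and slot weights uniformly. By Lemma 4 and averaging, with probability at least $\delta_0/3$ the background is such that the counting circuit is right on a fraction $\delta_0/3$ of these choices. Fix such a background, and fix favourable coins for ordering the clauses.

*Lists.* Let $X'$ be the desired pin matrices. If $Y'$ is uniform and $1\le y\le P^2$, then $Y'+yX'$ is within total variation $4/P$ of uniform. Fix $Y'$ so that the circuit is right for a constant fraction of the choices of $y$, wire matrices $Y$ and slot weights. Queries outside the allowed range count as wrong.

Up to a known factor, the right answer is a polynomial in the slot weights. Its degree is at most $L$ in each wire weight and at most $P$ in each pin weight. Decode in these variables and evaluate at the weights $t_i^*$ of Lemma 3. Then decode in $y$ and take the coefficient of $y^P$, which puts $X'$ on the pin links. For every $Y$ we obtain a list of bounded size. It contains $Z(Y)$ for a constant fraction of all $Y$.

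*Exact values.* Let $X$ have entries of size at most $N^{3\varepsilon}$. Take as advice a uniform $Y_0$, a uniform $y_0\in\{1,\dots,L^2\}$ and the number $Z(Y_0)$. Put $Y=Y_0-y_0X$. The pair $(Y,y_0)$ is within $O(L^3N^{-\varepsilon})=o(1)$ of uniform.

Decode the lists at $Y+yX$, for $1\le y\le L^2$. With constant probability, the polynomial $y\mapsto Z(Y+yX)$ is among the boundedly many candidates. The candidates depend only on $Y$ and $X$. So the probability that a false candidate takes the value $Z(Y_0)$ at $y_0$ is $o(1)$.

If exactly one candidate takes that value, output its coefficient of $y^L$. This gives $Z(X)$ with constant probability, and a wrong value with probability $o(1)$. Repeat with polynomially many independent pieces of advice and take the most frequent output. By a union bound, one choice of advice works for all $X$.

*Large entries.* Write the entries of $X$ in base $\lceil N^\varepsilon\rceil$, with signed digits, and replace the base by a variable $z$. Then $Z(X(z))$ has degree at most $L/\varepsilon$. At the integers $0\le z\le L/\varepsilon$, the entries of $X(z)$ are $O(N^{2\varepsilon})$. Evaluate at these points and interpolate. ∎

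## 4. Selecting a state in which the wires conduct

We can now give the links any weights, even weights that depend on the whole background. The paths remain outside our control. In a frozen cluster one expects a typical path to be blocked, so we use the pins to choose a state suited to the paths.

### 4.1 Cavity description of the paths

Fix $\alpha^*$ with $\max I<\alpha^*<\alpha_s$. Generate the Poisson clauses at density $\alpha^*$ and thin them to density $\alpha$.

For each variable $v$ of a path, expose the following part of the unthinned formula: the Poisson clauses containing $v$, their other variables, and all further clauses containing those neighbours. This is the *tree of $v$*. Each clause of the second generation has $K-1$ remaining literals, which form a *boundary clause*. Let $d_v$ be the number of variables in the tree. All moments of $d_v$ are bounded.

Remove the closed variables, the path variables and their neighbours. Let $\Phi_0$ be the thinned formula on the remaining $N_0=(1-o(1))N$ variables. Only $O(N^{1/4})$ variables are involved in the exposure, so collisions have probability $o(1)$. Up to this error, the following holds conditionally on the shapes of the trees:

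- $\alpha$ is uniform in $I$, and $\Phi_0$ is Poisson with clause mean $p$;
- the pin sites and boundary literals are independent and uniform on the $N_0$ variables.

For an assignment $\sigma$ of these variables, let $w_v(x;\sigma)$ count the ways to satisfy the thinned tree of $v$ with $v=x$. Since $K\ge3$,
$$w_v(0;\sigma),\,w_v(1;\sigma)\ge1\quad\text{if $\sigma$ violates at most one boundary clause of $v$.}\tag{2}$$
Indeed, at most one neighbour is needed to satisfy a clause of the second generation. Every clause at $v$ contains another neighbour, which can be set to satisfy it.

A *block* $b$ is a path together with the trees of its variables. Let $W_b(\sigma)$ be its matrix, indexed by the two ends of the path.

A *pinning* $h$ gives values to some of the pin sites. It is realized by $0/1$ matrices on the pin links. Let $Z_h$ be the number of solutions of $\Phi_0$ that agree with $h$, and $\mu_h$ the uniform measure on them. We write $\langle\cdot\rangle$ for averages, $\mathbf 1=(1,1)^\top$, and $\|\cdot\|_1$ for the sum of the absolute values of the entries.

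**Proposition 6.** *Let $\gamma>0$, and let $\varepsilon$ be small enough. With probability at least $1-\gamma-o(1)$ over the background, there are a pinning $h$, a division of the blocks into good and bad ones, and matrices $A_b$ for the good blocks, such that:*

1. *At least $4/5$ of the wires contain only good blocks.*
2. *The probability measure $\nu\propto\mu_h\prod_{b\ \mathrm{bad}}\mathbf 1^\top W_b\mathbf 1$ is well defined.*
3. *The entries of $\lceil\sqrt N\rceil A_b$ are integers in $[-N/2,N/2]$, and every set $S$ of good blocks satisfies*
$$\Big\|\Big\langle\bigotimes_{b\in S}(A_bW_b-\mathrm{Id})\Big\rangle_\nu\Big\|_1\le N^{-a|S|/50}.\tag{3}$$

The rest of this section proves the proposition. We use the scales
$$\rho=N^{-a/10},\quad Q=\lceil N^{a/4}\rceil,\quad T=\lceil N^{a/5}\rceil,\quad \kappa=\frac a{100K},\quad u=\lceil N^\kappa\rceil,\quad x_*=\frac\kappa2\ln N .$$
Put $j=\sum_vd_v$. For small $\varepsilon$ we have $N^{\Omega(1)}\le j\le N^{\kappa/5}$ w.h.p., and we assume this. Constants $C$ may now depend on $a$ and $\gamma$, but not on $\varepsilon$.

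### 4.2 Reweighting with two replicas

Let $m_i=\langle\sigma_i\rangle_{\mu_h}$, and define the centred overlap
$$R(\sigma,\sigma')=\frac1{N_0}\sum_i(\sigma_i-m_i)(\sigma'_i-m_i).$$
Call $h$ *pure* if
$$\langle|R|^k\rangle_{\nu\otimes\nu}\le(40\rho)^k\tag{4}$$
for every $1\le k\le Q$ and every probability measure $\nu\le e^Q\mu_h$.

Draw $s$ uniformly from $[0,\rho^2/2]$. The formula $\Phi_0$ is satisfiable w.h.p., and we define a law on pinnings by
$$\omega(h)\propto(e^s-1)^{|h|}Z_h^2,$$
where $|h|$ is the number of pinned sites. Let $\pi$ be the law of the pair $(h,\sigma)$, where $h\sim\omega$ and $\sigma\sim\mu_h$.

**Lemma 7.** *W.h.p. the pinnings that are not pure have $\omega$-mass at most $e^{-Q}$.*

*Proof.* Let $d(\sigma,\sigma')$ be the fraction of variables on which two assignments differ. Let $d_P(\sigma,\sigma')$ be the number of pin sites on which they differ. Draw $h\sim\omega$ and then two independent samples from $\mu_h$. Their joint law, on pairs of solutions of $\Phi_0$, is proportional to $e^{-sd_P}$. Put
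$$\psi(s)=\ln\sum_{\sigma,\sigma'}e^{-s\,d_P(\sigma,\sigma')}.\tag{5}$$

The function $\psi$ is convex, with derivative in $[-P,0]$. So $\psi'(s+\rho^4)-\psi'(s-\rho^4)$ has mean at most $4\rho^2P$ over $s$, and w.h.p. it is at most $\rho P/2$. The exponential Markov inequality with parameter $\pm\rho^4$ then bounds the mass of $|d_P-\langle d_P\rangle|>\rho P$ by $2e^{-\rho^5P/2}$.

By the inequalities of Hoeffding and Markov, w.h.p. over the pin sites, at most a fraction $e^{-\rho^2P}$ of all pairs of solutions have $|d_P/P-d|>\rho$. The reweighting increases masses by a factor at most $e^{sP}\le e^{\rho^2P/2}$. Hence, with $q=\langle d_P\rangle/P$, the event $|d-q|>2\rho$ has mass at most
$$\eta=3e^{-N^{a/2}/2}.$$

Outside a set of pinnings of $\omega$-mass $\sqrt\eta\le e^{-Q}$, this event has $\mu_h\otimes\mu_h$-mass at most $\sqrt\eta$. Centring $d-q$ in each of its two arguments gives $-2R$. So, under $\mu_h\otimes\mu_h$,
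$$\|R\|_{L^Q}\le2\|d-q\|_{L^Q}\le2\big(2\rho+\eta^{1/(2Q)}\big)\le5\rho .$$
Passing to $\nu\otimes\nu$ multiplies this norm by at most $e^2$. This gives (4). ∎

### 4.3 A family of states that survives new clauses

Write $\mu_h(\sigma_A)$ for the probability that a sample of $\mu_h$ agrees with $\sigma$ on the set $A$. Call $(h,\sigma)$ *admissible* if $h$ is pure and
$$\frac1{N_0}\sum_i\min\Big(e^{x_*},\frac1{\mu_h(\sigma_i)}\Big)\le3,\qquad \mu_h(\sigma_A)\ge e^{-Q/2}\ \text{ whenever }|A|\le j.\tag{6}$$
A *test* is a sequence of $T$ fresh clauses, each made of $K$ independent uniform literals.

**Lemma 8.** *There is a constant $C_0$ such that the following holds with probability at least $1-\gamma/2-o(1)$. There is a family $\mathcal F_0$ of at most $e^{C_0T}$ admissible pairs such that a random test is satisfied by some member with probability at least $1/2$. The family does not depend on the boundary literals.*

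*Proof.* Regard (5) as a function of the density. W.h.p. it is non-increasing and lies in $[0,2N]$ up to $\alpha^*$. Its decrease between $\alpha$ and $\alpha+2T/N$ therefore has average at most $4T/|I|$ over $\alpha\in I$.

This increment of density adds at least $T$ clauses w.h.p., and the first $T$ have the law of a test up to total variation $o(1)$. If the decrease is $y$, both replicas satisfy these clauses with probability at least $e^{-y}$. Apply Markov's inequality twice. With probability at least $1-\gamma/2-o(1)$, three quarters of all tests are then satisfied by a set of pairs of $\pi$-mass at least $e^{-CT}$.

Next we bound the mass of the inadmissible pairs. Let $h$ be pure. The first average in (6) has mean at most $2$ under $\mu_h$. Suppose it exceeded $3$ with probability at least $e^{-Q}$, and let $\nu$ be the conditioned measure. By (4) with $k=1$,
$$\frac1{N_0}\sum_i|\langle\sigma_i\rangle_\nu-m_i|\le\sqrt{40\rho}.$$
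The mean under $\nu$ would then be at most $2+e^{x_*}\sqrt{40\rho}<3$, a contradiction.

The second condition in (6) fails with probability at most $(2N+1)^je^{-Q/2}$. With Lemma 7, the inadmissible pairs have $\pi$-mass at most $e^{-Q/3}$.

Now draw $\lfloor e^{(C+1)T}\rfloor$ independent pairs from $\pi$. Since $T=o(Q)$, they are all admissible w.h.p. The expected fraction of tests satisfied by at least one of them, among the three quarters above, is $1-o(1)$. Some outcome gives $\mathcal F_0$. ∎

This lemma is the reason for averaging over the density.

### 4.4 Narrowing the family

We will reveal literals one at a time and discard the members that do not suit them. The surviving state then depends on the literals, and this dependence could correlate them. We first describe the correlations to be avoided.

Fix a pure pinning $h$. For a literal $\ell$, let $\xi_\ell(\sigma)$ be its truth value minus $\mu_h(\ell\text{ true})$. Let $\mathcal V_h$ be the set of probability measures
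$$\nu\propto\mu_h\prod_{b\in S}\mathbf 1^\top W_b\mathbf 1\qquad\text{with }\nu\le e^Q\mu_h,$$
where $S$ is any set of blocks and their boundary literals are arbitrary. Thus $|\mathcal V_h|\le(4N)^j$.

In a list of literals, a *witness* for $\nu$ is a set $J$ of positions such that $1\le|J|\le j$ and
$$\Big|\Big\langle\prod_{\ell\in J}\xi_\ell\Big\rangle_\nu\Big|>\rho^{|J|/4}.$$
The list is *sound* for $h$ if no $\nu\in\mathcal V_h$ has $j^2$ disjoint witnesses. Sublists of a sound list are sound.

A uniformly random list of length at most $ju^2$ is sound with probability $1-o(1)$. Indeed, the square of the displayed average has expectation $\langle R^{|J|}\rangle_{\nu\otimes\nu}$. By (4), a given $J$ is a witness with probability at most $(40\sqrt\rho)^{|J|}$. These probabilities sum to less than $1/2$, because $ju^2\sqrt\rho\to0$. Disjoint sets of positions are independent, so the failure probability is at most $(4N)^j2^{-j^2}$.

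**The array.** For each tree, take $u$ copies of its shape, with independent uniform boundary literals. This gives $n_1\le ju$ literals, which we reveal copy by copy. At the end, we declare one uniformly chosen copy of each tree to be the real one. The real trees then have the correct law, and the choice is independent of the array.

After $i$ steps we keep a family $\mathcal F_i\subseteq\mathcal F_0$ and a list of some of the revealed literals. They satisfy two invariants.

- **(A)** With probability at least $1/2$ over a test, some member of $\mathcal F_i$ violates at most $iT^{2/3}$ of its clauses. When such members exist, call the first one, in a fixed order, the *survivor*.
- **(B)** For every member, the list followed by $(n_1-i)u$ fresh literals is sound with probability at least $\frac12-\frac i{4n_1}$.

Both hold at $i=0$.

Call a literal *special* for a member if appending it would break (B) at step $i+1$. Let $f$ be the fraction of special literals. Condition on the first $u$ fresh literals in (B). If one of them is special, discard the other $u-1$. This gives
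$$\frac12-\frac i{4n_1}\le(1-f)^u+\frac12-\frac{i+1}{4n_1},\qquad\text{so}\qquad f\le\frac{\ln(4n_1)}u .\tag{7}$$

The *cost* of a literal $\ell$ for a member $(h,\sigma)$ is:

- $\infty$ if $\ell$ is false under $\sigma$;
- $x_*$ if $\ell$ is true and special;
- $\min\big(x_*,-\ln\mu_h(\ell\text{ true})\big)$ otherwise.

Let $x(\ell)$ be the least $x\le x_*$ such that, with probability at least $1/(16N)$, the survivor exists and gives $\ell$ cost at most $x$. Put $x(\ell)=\infty$ if there is no such $x$.

**Lemma 9.** *Whenever (A) and (B) hold, a uniform literal satisfies*
$$\mathbb P\big(x(\ell)\ge x\big)\le(C/x)^{1/K}\quad(0<x\le x_*),\qquad \mathbb P\big(x(\ell)=\infty\big)=o(1/n_1).$$

*Proof.* Fix a member, and count false literals as having cost zero. By (6) and (7), the exponential of the cost of a uniform literal then has mean at most $3$. Take a union bound over the at most $e^{C_0T}$ members. With probability $1-o(1)$, the true literals of a test have total cost at most $CT$ for every member.

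By the definition of $x(\ell)$ and a union bound, the probability that the survivor gives some literal a cost below $x(\ell)$ is at most $1/8$. So with probability at least $1/4$ the survivor exists, all its costs are at least $x(\ell)$, and the bound on the total cost holds.

On this event, consider a test clause all of whose literals have $x(\ell)\ge x$. It is either violated by the survivor or contains a true literal of cost at least $x$. There are at most $n_1T^{2/3}+CT/x$ such clauses.

Their number is binomial with mean $T\,\mathbb P(x(\ell)\ge x)^K$. Chebyshev's inequality therefore gives
$$\mathbb P\big(x(\ell)\ge x\big)^K\le C\big(n_1T^{-1/3}+1/x\big),$$
also for $x=\infty$. Both claims follow from $n_1\le N^{2\kappa}$ and $T\ge N^{20K\kappa}$. ∎

**One step.** Reveal the next literal $\ell$, and apply the first rule that fits.

1. If $x(\ell)<x_*$, keep the members that give $\ell$ cost at most $x(\ell)$. Append $\ell$ to the list.
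2. Suppose that at most $2K-4$ earlier literals of this copy had $x\ge x_*$. Suppose also that, with probability at least $1/4$, the survivor exists and $\ell$ is not special for it. Keep the members for which $\ell$ is not special, and append $\ell$.
3. If $x(\ell)<\infty$, keep the members for which $\ell$ is true. Do not append it.

If no rule fits, we abort. By Lemma 9, this happens with total probability $o(1)$.

Invariant (B) is preserved, because an appended literal is not special for any remaining member. For (A), note that every rule keeps the survivor with probability at least $1/(16N)$. The least number of violated test clauses over the new family is a 1-Lipschitz function of $T$ independent clauses. By the bounded differences inequality, allowing $T^{2/3}$ more violations raises this probability above $1/2$.

At the end, fix a member $(h,\sigma)$ of the last family. By (B), the final list is sound for $h$.

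### 4.5 Proof of Proposition 6

*All blocks are satisfiable.* Only the literals treated by rule 2 can be false under $\sigma$. A copy has at most $2K-3$ of them, so $\sigma$ violates at most one of its boundary clauses. By (2), $\mathbf 1^\top W_b(\sigma)\mathbf 1\ge1$ for every block. For any set of blocks, the product of these weights is at most $2^j$ at every assignment. By (6), the corresponding reweighting of $\mu_h$ is well defined and has density at most $2^je^{Q/2}\le e^Q$. This proves part 2, and shows that $\nu\in\mathcal V_h$.

*Most wires are good.* Call a real tree *clean* if rule 3 was not used on it. Let $x_v$ be the $(2K-2)$-th largest value of $\min(x(\ell),x_*)$ among its literals, or zero if it has fewer literals. Lemma 9 holds conditionally on the past, and $(2K-2)/K\ge4/3$. Given the shapes, therefore,
$$\mathbb P(x_v\ge x)\le C\,d_v^{\,2K-2}\,x^{-4/3}\qquad(1\le x\le x_*).\tag{8}$$

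If a tree is not clean, then either $x_v=x_*$ or one of its literals failed the second condition of rule 2. By (7), a literal fails that condition with probability at most $4\ln(4n_1)/u$. A wire has $O(\log N)$ trees. By (8), they are all clean with probability $1-O((\log N)^{-1/3})$.

Call a block *good* if its trees are clean and
$$\sum_{v\in b}d_v(1+x_v)\le\frac a{1000}\ln N .\tag{9}$$
By (8), each term has a bounded moment of order $5/4$. The inequalities of Minkowski and Markov show that (9) fails with probability at most $C(r/\ln N)^{5/4}\le C\varepsilon^{5/4}$. A wire has $B\le C/\varepsilon$ blocks, so it contains a bad block with probability at most $C\varepsilon^{1/4}+o(1)$. For small $\varepsilon$, Markov's inequality gives part 1 with failure probability at most $\gamma/2+o(1)$.

*Good blocks contain no witness.* For each measure in $\mathcal V_h$, fix a maximal family of disjoint witnesses in the final list. Its union has at most $j^3$ positions and meets every witness.

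Fix the array and the real copies of all blocks except $b$. This determines what $\nu$ is if $b$ turns out to be good. The real copies in $b$ meet the corresponding union with probability at most $j^3/u$. There are at most $j$ blocks, and $j^4/u\to0$. All literals of good blocks belong to the list. Hence w.h.p.
$$\Big|\Big\langle\prod_{\ell\in J}\xi_\ell\Big\rangle_\nu\Big|\le\rho^{|J|/4}\tag{10}$$
for every set $J$ of boundary literals of good blocks.

*Good blocks can be inverted.* Put $G=N^{a/1000}$. Regard $W_b$ as a multilinear function of its boundary literals. Let $\overline W_b$ and $\overline w_v$ be the means obtained when these literals are independent, with their $\mu_h$-marginals. By (9), the entries of $W_b$ are at most $G$.

In a clean tree, every boundary clause except at most one contains a literal of marginal at least $e^{-x_v}$. So (2) gives $\overline w_v(0),\overline w_v(1)\ge e^{-d_vx_v}$.

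The matrix $\overline W_b$ is a product along the path. A terminal $v$ contributes $\mathrm{diag}(\overline w_v)$. A clause contributes a matrix with three entries $y$ and one entry $y-y'$, whose determinant is $\pm yy'$. Both $y$ and $y'$ are at least $\prod_v\min\overline w_v$, where the product runs over the $K-2$ other variables of the clause. Thus
$$|\det\overline W_b|\ge\prod_{v\in b}e^{-2d_vx_v}\ge G^{-2}.$$

Let $A_b$ be $\overline W_b^{-1}$, with entries rounded to multiples of $1/\lceil\sqrt N\rceil$. Its entries are $O(G^3)$. Expand
$$A_bW_b-\mathrm{Id}=\sum_JC_{b,J}\prod_{\ell\in J}\xi_\ell .$$
We have $\|C_{b,\emptyset}\|_1=O(G/\sqrt N)$ and $\|C_{b,J}\|_1=O(2^{|J|}G^4)$. A good block has $O(\log N)$ boundary literals, so
$$\sum_J\|C_{b,J}\|_1\,\rho^{|J|/4}=O\big(G/\sqrt N+G^4\rho^{1/4}\log N\big)\le N^{-a/50}.$$
Multiplying these expansions and using (10) gives (3). ∎

## 5. Computing with the planted network

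### 5.1 A circuit that tolerates faults

The error in (3) is only polynomially small, while a #P-hard quantity requires exponential precision. We close this gap by encoding the computation.

A *signed circuit* has uniform random input bits, NAND gates, fan-outs of degree two, and sinks. A sink weighs its bit by one of the vectors $(1,1)$, $(0,1)$ or $(1,-1)$. The *value* of the circuit is the expected product of the weights.

A *fault* replaces the identity on an edge by a matrix unit. In other words, it multiplies the weight by the indicator of a prescribed incoming bit, and passes on a prescribed bit. With any set of faults, the value lies in $[-1,1]$.

**Lemma 10.** *Let $\varphi$ be a NAND circuit with $n\ge2$ gates, inputs included. One can construct in polynomial time a signed circuit of value*
$$g=q^{-n}\sum_x(-1)^{\varphi(x)},$$
*where $2\le q\le8n^2$. With at most $n^2$ faults, its value is $cg$ for some $|c|\le1$.*

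*Proof.* Put $t=n^2$. Take a field $\mathbb F$ of characteristic two and size $q\in[3t+2,8t]$, and let $\chi(z)=(-1)^{\mathrm{Tr}\,z}$. Give each gate a variable $x_i$ and an equation $e_i(x)=0$. For an input, $e_i=x_i^2+x_i$. For a NAND of gates $k$ and $l$, $e_i=x_i+1+x_kx_l$.

Choose $\beta$ of trace one and put
$$f(x,y)=\beta x_{\rm out}+\sum_iy_ie_i(x).$$
This polynomial has degree at most three, and the mean of $\chi(f)$ over $\mathbb F^{2n}$ is $g$.

The circuit consists of $3t+1$ parties, named by distinct nonzero field elements. Let $\lambda_k$ be the Lagrange coefficients that recover the value at $0$ of a polynomial of degree at most $3t$ from its values at these elements. The parties act as follows.

1. Each party draws a uniform symmetric bivariate polynomial, with coefficients in $\mathbb F^{2n}$ and degree at most $t$ in each variable. It sends the row at $k$ to party $k$.
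2. Party $k$ adds the rows it receives, obtaining a polynomial $F_k$. It sends $F_k(l)$ to each party $l$.
3. Party $k$ contributes the weight $\chi(\lambda_kf(F_k(0)))$, times the indicator that $F_k(l)=F_l(k)$ for all $l$.

Assign each edge of the circuit to the party that computes its bit. Call a party *corrupt* if it owns a fault, and *honest* otherwise. At most $t$ parties are corrupt.

Add to the polynomial of one honest party an independent polynomial $E$ of the same kind, uniform among those whose rows vanish at all corrupt parties. This preserves the law of the inputs. The vector $E(0,0)$ is uniform, because $E$ may be any vector multiple of $\prod_{k\ \rm corrupt}(z-k)(z'-k)$.

Fix all the other randomness. The messages received by corrupt parties do not depend on $E$. Hence neither do their outgoing messages and weights. By the symmetry of $E$, the outcomes of all honest checks are also independent of $E$.

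Suppose these checks pass. Interpolation through $t+1$ honest parties $l$ expresses $F_k(0)$, for honest $k$, as a fixed linear combination of the values $F_k(l)=F_l(k)$. So $F_k(0)=V(k)$ for a polynomial $V$ of degree at most $t$. The honest signs multiply to
$$\chi\big(f(V(0))\big)\prod_{k\ \rm corrupt}\chi\big(\lambda_kf(V(k))\big).$$
Adding $E$ changes $V$ by $E(\cdot,0)$, which leaves the product over corrupt parties unchanged. Averaging over $E$ therefore gives $g$ times a number in $\{0,\pm1\}$. Without faults, this number is $1$. Finally, average over the other randomness. ∎

### 5.2 Proofs of Theorem 1 and Corollary 2

Take $\gamma=\delta_0/6$. For every large $N$, some background satisfies both Proposition 5 and Proposition 6. Fix it, and put the pinning $h$ on its pin links.

The wires without bad blocks form a graph on the junctions with at least twice as many edges as vertices. This graph has a subgraph of minimum degree at least three. Diestel and Rempel [10] proved that minimum degree three and girth at least $6\log_2k+3\log_2\log_2k+C$ force a complete minor of order $k$. So these wires contain a complete minor of order $N^{\Omega(1)}$. The advice consists of this minor, the matrices $A_b$ and the circuit of Proposition 5.

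Let $\varphi$ have $n$ gates, with $\sum_x(-1)^{\varphi(x)}\ne0$. Finding the sign of this sum is PP-hard. Take $N$ to be a sufficiently large power of $n$. The signed circuit of Lemma 10 has maximum degree three, so the minor yields, in polynomial time, a subdivision of it along wires without bad blocks.

Each gate can be placed at a junction. Indeed, its weight has the form
$$\sum_{y\in\{0,1\}}\ \prod_{\text{legs }e}O_e(y,x_e),$$
where the matrices $O_e$ have entries in $\{0,\pm1\}$. This is clear for inputs, fan-outs and sinks. For NAND it follows from
$$\mathbf 1\{z=\mathrm{NAND}(x,x')\}=z+xx'(1-2z).$$

Put these matrices, transposed where necessary, on the used links next to the gates. Let $O_e$ be the identity on the other links of used wires, and $\mathbf 1\mathbf 1^\top$ on all links of unused wires. If the link $e$ precedes a good block $b$, set $X_e=\lceil\sqrt N\rceil O_eA_b$. Otherwise set $X_e=O_e$.

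Every bad block now contributes $\mathbf 1^\top W_b\mathbf 1$. Hence $Z(X)$ is a positive multiple of
$$\big\langle\mathcal N\big((A_bW_b)_{b\ \rm good}\big)\big\rangle_\nu ,$$
where $\mathcal N$ is the multilinear function computed by the network, normalized by $\mathcal N(\mathrm{Id},\dots,\mathrm{Id})=g$.

Replace $k$ arguments of $\mathcal N$ by matrix units, leaving the others equal to the identity. A matrix unit on an unused wire multiplies the value by $1/2$. Matrix units along one edge of the signed circuit multiply to a fault or to zero. The resulting value is thus at most $1$ in absolute value, and at most $|g|$ if $k\le n^2$.

Expand around the identity and use (3). With $\zeta=LN^{-a/50}=o(1)$, we get
$$\big|\langle\mathcal N\rangle_\nu-g\big|\le|g|\sum_{k\ge1}\zeta^k+\sum_{k>n^2}\zeta^k<|g|$$
for large $n$, since $|g|\ge(8n^2)^{-n}$. So $Z(X)$ has the sign of $g$, and Proposition 5 computes it.

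Thus PP has polynomial-size circuits. By binary search, so does every function in #P. This proves Theorem 1. ∎

For Corollary 2, suppose that the densities admitting such circuits have positive outer measure. By countable subadditivity, a subset of positive outer measure lies in a compact subinterval of $(\alpha_g,\alpha_s)$ and shares one size bound, one lower bound on the success probability and one starting value of $N$. For each large $N$, this subset supplies $\Omega(N)$ values of $M=\lfloor\alpha N\rfloor$. Combine one circuit for each of these values. The combined circuits satisfy the hypothesis of Theorem 1, a contradiction. ∎

## 6. Conclusions

We have shown that, for every $K\ge3$ and on every interval of densities between $\alpha_g$ and $\alpha_s$, counting the solutions of random $K$-SAT is #P-hard on average under non-uniform reductions. The onset of this hardness is percolation. For large $K$, comparison with [16] gives a wide region where $Z$ can be approximated in polynomial time, while computing it exactly at almost any fixed density would put #P in polynomial size.

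Frozen variables do not obstruct the reduction. At most densities, the formula has enough states to survive many additional clauses, and among them is one that leaves the wires free.

Three questions remain. The first is whether the null set in Corollary 2 is empty; the main obstacle is to prove Lemma 8 at each fixed density. The second is whether the reduction can be made uniform. The third, raised by the benchmarks of [19], is whether the difficulty of finding a single solution can also be derived from a worst-case assumption.
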